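# Online Controller Selection among Exponentially Many Candidates: Minimax Bandit Regret via Contractive Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider selecting among $k$ controllers on one trajectory of a time-varying nonlinear system, with bandit feedback on the costs. We assume states in $\mathbb R^n$, inputs in $[0,1]^m$, oblivious Lipschitz dynamics, bounded Lipschitz costs, and Lipschitz controllers that each contract at rate $\rho$. Known bounds on the time-averaged policy regret are $\tilde O((k/T)^{1/3})$, which is vacuous once $k\ge T$. For fixed $n,m,\rho$, we show that no-regret selection is possible whenever $\log k=o(T)$.

If the dynamics are revealed after each step, we determine the minimax regret for all $2\le k\le e^T$, up to logarithmic factors in $T$. It equals the memoryless bandit rate once $k\ge T^{n/(n+2)}$, and it is $(\log k/T)^{1/(n+m+2)}$ for large $k$. If the dynamics stay hidden and $T\le k\le e^{o(T)}$, the minimax regret is
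$$\exp\Big(-\sqrt{\tfrac2m\log\tfrac1\rho\,\log\tfrac{T}{\log k}}\Big)$$
up to a logarithmic factor. This lower bound holds with a scalar state, a known linear cost, and access to the Jacobians along the trajectory. Finally, a possibly infinite class admits no-regret selection in all such systems with hidden dynamics if and only if it is online learnable.

## 1 INTRODUCTION

A learner operates the system $x_{t+1}=g_t(x_t,u_t)$ for $T$ steps and pays $f_t(x_t,u_t)$ at each step. It holds a class of controllers $u_t=\mathrm{ALG}(x_t,\varphi_t,\theta)$, $\theta\in\Theta$, and wants to perform as well as the best of them. Lin et al. [1] showed that a contractive perturbation property makes this possible, and asked whether the regret bounds of online learning carry over. Their gradient method GAPS does this for convex problems. For $k$ unstructured candidates, their bandit method BAPS has time-averaged regret $O((k\log k/T)^{1/3})$. They conjectured that this problem behaves like a $k$-armed bandit with switching costs.

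The dependence on $k$ limits this approach. A grid over a nonconvex controller class is exponentially large in the number of parameters, so the bound is vacuous on realistic horizons. Memoryless learning avoids the difficulty. EXP4 [2] pays only for $\log k$, because one action evaluates every policy that recommends it. In a dynamical system, however, two controllers that recommend the same input may have led to different states. This raises the question:

**How many controllers can be searched on a single trajectory, and at what regret?**

**Contributions.** The table gives the minimax time-averaged regret under the assumptions of Section 2, for inputs in $[0,1]^m$. Here $d=n+m$ and $\lambda=\log(1/\rho)$.

| Number of controllers | Dynamics revealed after each step | Dynamics hidden |
|---|---|---|
| $2\le k\le T^{n/(n+2)}$ | $(k^{1-1/n}/T)^{1/3}$ | $(k/T)^{1/3}$ † |
| $T^{n/(n+2)}\le k\le T^{d/(d+2)}$ | $(k/T)^{1/2}$ | $(k/T)^{1/3}$ † |
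| $T^{d/(d+2)}\le k\le T$ | $(\log k/T)^{1/(d+2)}$ | $(k/T)^{1/3}$ † |
| $T\le k\le e^{o(T)}$ | $(\log k/T)^{1/(d+2)}$ | $\exp\big(-\sqrt{(2\lambda/m)\log(T/\log k)}\big)$ |

The entries are tight up to logarithmic factors in $T$, except those marked †. For these, the lower bound needs $n\ge3$ and loses a further factor $e^{O(\sqrt{\log k})}=k^{o(1)}$.

First, for revealed dynamics we give Resampling-based Adaptive Policy Selection (RAPS, Theorem 3.1). It switches often, but mostly between controllers whose counterfactual states are close. The resulting Markov chain need not mix. We control the variance by writing each correlation as the trace of a product of projections.

Second, for hidden dynamics we give Window-based Adaptive Policy Selection (WAPS) and a matching lower bound for $k\ge T$ (Theorem 4.1). No bound of the form $\mathrm{polylog}(k)\,T^{-c}$ with $c>0$ is possible, even with the Jacobians that GAPS uses. The conjecture of [1] thus holds for hidden dynamics when $n\ge3$ and $k\le T$, up to subpolynomial factors. It fails when the dynamics are revealed, and it fails when $k\ge T$.

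Third, we characterize the classes that admit no-regret selection (Theorem 4.2). The condition is the same under bandit feedback with hidden dynamics as under full information.

These results concern regret. For finite classes, both algorithms take time linear in $k$.

**Related Work.** Li et al. [3] and Kim and Lavaei [4] extend bandit controller selection to destabilizing candidates, with regret polynomial in $k$. With known dynamics and revealed cost functions, regret $O(\sqrt{\log k/T})$ is obtained by Xu [5] for linear systems with convex costs and by Nakamura et al. [6] for nonlinear systems. Bhatia and Sridharan [7] give sufficient conditions for learnability with dynamics, also under full information.

Dekel et al. [8] determined the rate for bandits with switching costs, and Gan [9] sharpened its logarithmic factor. We use the multi-scale random walk of [8]. The work closest to RAPS is that of Koren et al. [10], who treat movement costs in a fixed metric by resampling within a fixed hierarchy of cells. We borrow their idea of making coarse moves rarely. Here the metric changes at every step, so there is no fixed hierarchy, and $k$ may be exponentially larger than the number of cells. For memoryless bandits with policy classes and continuous actions, see [11].

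WAPS combines evaluation from random action sequences [12], truncation of importance weights to a recent window [13], and occasional probing within batches [14]. Our hard system descends from combination locks [15] and from constructions that hide a parity or a lock in adversarial transitions [16, 17]. See [18] for minimax rates in the episodic tabular case. Squared logarithms also appear in the metric entropy of fading-memory systems [19]. Our learnability result uses the sequential complexities of Rakhlin et al. [20, 21].

**Notation.** We write $\|\cdot\|$ for the maximum norm, $\log$ for the natural logarithm, and $\langle p,G\rangle=\sum_\theta p(\theta)G(\theta)$. The constants $c,C,T_0,Y_0$, and those in $O(\cdot)$, depend only on $n,m,\rho,C_0,L$.

## 2 PRELIMINARIES

At time $t\in\{0,\dots,T-1\}$, the learner sees the state $x_t\in\mathcal X\subseteq\mathbb R^n$ and a context $\varphi_t$. It picks any input $u_t$ in a compact set $\mathcal U\subseteq[0,1]^m$ and sees the number $c_t=f_t(x_t,u_t)$. The next state is $g_t(x_t,u_t)\in\mathcal X$.

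The *environment* consists of $x_0$ and $(g_t,f_t,\varphi_t)_{t<T}$, and is fixed in advance. Disturbances are part of $g_t$. The dynamics are **revealed** if the learner receives the function $g_t$ after step $t$, and **hidden** otherwise. In neither case does it receive $f_t$.

### 2.1 Policy Class and Performance Metrics

Write $\pi_t(x,\theta)=\mathrm{ALG}(x,\varphi_t,\theta)\in\mathcal U$. Let $g_{t|s}(x,\theta)$ be the state at time $t$ when controller $\theta$ runs from state $x$ at time $s$. The counterfactual state, input and cost are
$$\hat x_t(\theta)=g_{t|0}(x_0,\theta),\qquad \hat u_t(\theta)=\pi_t(\hat x_t(\theta),\theta),\qquad F_t(\theta)=f_t(\hat x_t(\theta),\hat u_t(\theta)).$$
The time-averaged policy regret is
$$R(T)=\frac1T\Big(\sum_{t<T}c_t-\inf_{\theta\in\Theta}\sum_{t<T}F_t(\theta)\Big).$$

### 2.2 Contractive Perturbation

Fix $\rho\in(0,1)$ and $C_0,L\ge1$. The first assumption is the weak contractive perturbation property of [1].

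**Assumption 2.1.** For all $\theta\in\Theta$, $s\le t$ and $x,x'\in\mathcal X$,
$$\|g_{t|s}(x,\theta)-g_{t|s}(x',\theta)\|\le C_0\rho^{t-s}\|x-x'\|.$$

**Assumption 2.2.** Each $g_t$ is $L$-Lipschitz in $u$, and $\mathrm{ALG}$ is $L$-Lipschitz in $x$. Each $f_t$ takes values in $[0,1]$ and is $L$-Lipschitz in $(x,u)$.

An environment is *admissible* if both assumptions hold. Let $\mathcal R^{\rm rev}(T,k)$ and $\mathcal R^{\rm hid}(T,k)$ be the best bounds on $\mathbb E R(T)$ that can be guaranteed for every class of at most $k$ controllers and every admissible environment. The learner knows $T$, the class and the constants.

Compactness of $\mathcal U$ takes the place of a stability assumption. When the controllers share a stabilizing gain, as in Examples 2.1 and 2.2 of [1], the gain can be absorbed into $g_t$, leaving a bounded input. Put $\Delta=LC_0/(1-\rho)$.

**Lemma 2.3.** For every trajectory $(x_t,u_t)$ from $x_0$, every $\theta$ and all $s\le t$,
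$$\|x_t-\hat x_t(\theta)\|\le C_0\rho^{t-s}\|x_s-\hat x_s(\theta)\|+LC_0\sum_{r=s}^{t-1}\rho^{t-1-r}\|u_r-\pi_r(x_r,\theta)\|,$$
$$|c_t-F_t(\theta)|\le L^2\|x_t-\hat x_t(\theta)\|+L\|u_t-\pi_t(x_t,\theta)\|.$$
In particular, $\|x_t-\hat x_t(\theta)\|\le\Delta$, and the set $\{\hat x_t(\theta):\theta\in\Theta\}$ has diameter at most $\Delta$.

*Proof.* Let $y_r=g_{t|r}(x_r,\theta)$, so that $y_t=x_t$. The points $y_{r+1}$ and $y_r$ are the images of $g_r(x_r,u_r)$ and $g_r(x_r,\pi_r(x_r,\theta))$ under $g_{t|r+1}(\cdot,\theta)$. Summing their distances and applying Assumption 2.1 to $y_s-\hat x_t(\theta)$ gives the first bound. The second follows from Assumption 2.2. For the last claim, take $s=0$. ∎

We also use the standard bound for exponential weights [2]. If $|\Theta|\le k$, $G_j\ge0$ and $p_j\propto\exp(-\eta\sum_{i<j}G_i)$, then for every $\theta$,
$$\sum_j\big(\langle p_j,G_j\rangle-G_j(\theta)\big)\le\frac{\log k}{\eta}+\frac\eta2\sum_j\langle p_j,G_j^2\rangle.\tag{1}$$

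## 3 CONTROLLER LEARNING WITH REVEALED DYNAMICS

With revealed dynamics, the learner can compute every $\hat x_t(\theta)$ and $\hat u_t(\theta)$ at time $t$. Controllers with nearby counterfactual points can share one cost observation, and switching between them is cheap.

### 3.1 Resampling-based Adaptive Policy Selection (RAPS)

Let $\varepsilon=2^{-\ell}$ for an integer $\ell\ge0$. We use two kinds of partition of $\Theta$.

- $\mathcal P_t(\delta)$ groups controllers by the grid cube of side $\delta\Delta$ that contains $\hat x_t(\theta)$. When $1/\delta$ is an integer, it has at most $(2/\delta)^n$ cells, by Lemma 2.3.
- $\mathcal Z_t$ groups controllers by the grid cube of side $\varepsilon\Delta$ that contains $(\hat x_t(\theta),\hat u_t(\theta))$. It has at most $(2/\varepsilon)^d$ cells.

We write $\mathcal Z_t[\theta]$ for the cell containing $\theta$. These partitions do not depend on the learner's choices. Let $\tau$ be the least positive integer with $C_0\rho^\tau\le1/2$.

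> **Algorithm 1 (RAPS).** Split time into batches, each consisting of $2^\ell$ blocks of $\tau$ steps. Start with $p$ uniform. In each batch:
>
> 1. At the start of block $0$, draw a controller from $p$.
> 2. At the starting time $t$ of block $i\ge1$, let $\delta_i$ be $\varepsilon$ times the largest power of two dividing $i$. Redraw the controller from $p$ conditioned on its current cell of $\mathcal P_t(\delta_i)$.
> 3. At each time $t$, apply the current controller $\theta_t$ and set
> $$\hat F_t(\theta)=c_t\,\frac{\mathbf 1\{\theta_t\in\mathcal Z_t[\theta]\}}{p(\mathcal Z_t[\theta])}\qquad(\theta\in\Theta).$$
> 4. At the end of the batch, multiply $p(\theta)$ by $\exp(-\eta\sum_{t\in\text{batch}}\hat F_t(\theta))$ and normalize.

### 3.2 Main Result for RAPS

Define
$$\Gamma(T,k)=\begin{cases}(k^{1-1/n}/T)^{1/3}, & k\le T^{n/(n+2)},\\ (k/T)^{1/2}, & T^{n/(n+2)}<k\le T^{d/(d+2)},\\ (\log k/T)^{1/(d+2)}, & k>T^{d/(d+2)}.\end{cases}$$

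**Theorem 3.1.** Let $\mathcal U=[0,1]^m$, $T\ge T_0$ and $2\le k\le e^T$. Then
$$\frac{c\,\Gamma(T,k)}{\log^2T}\le\mathcal R^{\rm rev}(T,k)\le C\,\Gamma(T,k)\log T.$$
RAPS attains the upper bound. The lower bound holds for one linear time-invariant system that is known in advance.

The last two rates are those of a memoryless bandit in which $k$ policies recommend points of $[0,1]^d$ and losses are Lipschitz [2, 11]. The theorem also applies to a class that is Lipschitz in $q$ bounded parameters. A grid of mesh $1/T$ and Lemma 2.3 then give regret $\tilde O((q/T)^{1/(d+2)})$. The exponent does not depend on $q$, and no convexity is needed.

### 3.3 Proof of the Upper Bound

The lower bound is proved in Appendix A. For the upper bound, the main difficulty is that the estimates within a batch are correlated. The next lemma bounds these correlations.

**Lemma 3.2 (Trace Bound).** Let $p$ have full support on a finite set $\Theta$. Draw $\theta'\sim p$. Obtain $\theta''$ from $\theta'$ by resampling from $p$ within the cells of fixed partitions $\mathcal P_1,\dots,\mathcal P_j$ in turn, where $j\ge0$. Then for any partitions $\mathcal Z,\mathcal Z'$,
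$$\sum_\theta p(\theta)\frac{\Pr(\theta'\in\mathcal Z[\theta],\ \theta''\in\mathcal Z'[\theta])}{p(\mathcal Z[\theta])\,p(\mathcal Z'[\theta])}\le\min\{|\mathcal Z|,|\mathcal P_1|,\dots,|\mathcal P_j|\},$$
where $|\cdot|$ counts cells.

*Proof.* For a partition $\mathcal P$, let $E_{\mathcal P}(a,b)=p(b)\mathbf 1\{b\in\mathcal P[a]\}/p(\mathcal P[a])$. This matrix is the resampling kernel. It is also conditional expectation on $L^2(p)$, and hence an orthogonal projection of rank $|\mathcal P|$.

Let $M=E_{\mathcal P_1}\cdots E_{\mathcal P_j}$, so that $\Pr(\theta'=a,\theta''=b)=p(a)M(a,b)$. The left side equals
$$\sum_{\theta,a,b}E_{\mathcal Z}(\theta,a)\,M(a,b)\,E_{\mathcal Z'}(b,\theta)=\operatorname{tr}(E_{\mathcal Z}ME_{\mathcal Z'}).$$
This product has operator norm at most one on $L^2(p)$, so its trace is at most its rank. Its rank is at most that of any factor. ∎

**Proposition 3.3.** Suppose $\varepsilon\ge1/T$, and let
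$$V=\min\{k,(2/\varepsilon)^d\}+2\sum_{j=1}^{1/\varepsilon}\min\{k,(4/(j\varepsilon))^n\}.$$
With $\eta=\sqrt{2\log k/(\tau VT)}$, RAPS satisfies
$$\mathbb E R(T)\le3L\Delta^2(\ell+2)\varepsilon+\sqrt{2\tau V\log k/T}.$$

*Proof.* Fix a batch and condition on the past. Each resampling preserves $p$, so $\theta_t\sim p$ throughout the batch.

*Transients.* Let $D_0=\Delta$ and $D_i=D_{i-1}/2+\delta_i\Delta$. By induction, $\|x_t-\hat x_t(\theta_t)\|\le D_i$ at the start of block $i$. Indeed, a block at least halves this distance, and the next resampling adds at most $\delta_i\Delta$.

At the $j$th step after the start of block $i$, Lemma 2.3 gives $|c_t-F_t(\theta_t)|\le e_t$, where $e_t=L^2C_0\rho^jD_i$ is deterministic. Since $\sum_{i=1}^{2^\ell-1}\delta_i=\ell/2$, we have $\sum_iD_i\le\Delta(\ell+2)$. Hence $\sum_te_t\le L\Delta^2(\ell+2)$ over the batch.

*Bias.* We have $\langle p,\hat F_t\rangle=c_t$. The function $F_t$ varies by at most $L\Delta\varepsilon$ on a cell of $\mathcal Z_t$, so
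$$\mathbb E\hat F_t(\theta)\le F_t(\theta)+L\Delta\varepsilon+e_t.$$

*Variance.* If $s$ and $t$ lie in the same block, Lemma 3.2 gives $\mathbb E\langle p,\hat F_s\hat F_t\rangle\le\min\{k,(2/\varepsilon)^d\}$.

Suppose instead that their blocks are $j\ge1$ apart. Among $j$ consecutive integers, one is divisible by a power of two exceeding $j/2$. So some intervening resampling has $\delta_i>j\varepsilon/2$, and Lemma 3.2 gives the bound $\min\{k,(4/(j\varepsilon))^n\}$. Therefore $\sum_t\mathbb E\langle p,\hat F_s\hat F_t\rangle\le\tau V$ for each $s$ in the batch.

There are at most $\varepsilon T+1\le2\varepsilon T$ batches. Applying (1) to the batch sums gives
$$T\,\mathbb ER(T)\le L\Delta\varepsilon T+2\varepsilon TL\Delta^2(\ell+2)+\frac{\log k}\eta+\frac\eta2\tau VT.\qquad∎$$

To obtain the upper bound in Theorem 3.1, choose $\varepsilon\in(\Gamma/2,\Gamma]$. The inequality $\min\{k,y^n\}\le y\min\{k,y^n\}^{1-1/n}$ gives
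$$V\le C\min\{k,\varepsilon^{-d}\}+C\varepsilon^{-1}\min\{k,\varepsilon^{-n}\}^{1-1/n}\log T.$$

- In the first regime, $k\le\Gamma^2T$ and $k^{1-1/n}/\Gamma=\Gamma^2T$.
- In the second, $\Gamma^{-n}\le k=\Gamma^2T$.
- In the third, $\Gamma^{-n}\le\Gamma^{-d}=\Gamma^2T/\log k$.

In the first two regimes $\log k\le\log T$. Thus $V\log k\le C\Gamma^2T\log^2T$ in all three, as required.

## 4 CONTROLLER LEARNING WITH HIDDEN DYNAMICS

The learner can no longer compute counterfactual states. Contraction still lets it evaluate $\theta$ by imitating $\theta$ over a short window. The imitation may be coarse at the start of the window, because early errors are forgotten.

### 4.1 Window-based Adaptive Policy Selection (WAPS)

Let $\mathcal N_i$ be a largest subset of $\mathcal U$ whose pairwise distances exceed $\rho^i$. Every point of $\mathcal U$ is within $\rho^i$ of $\mathcal N_i$. For $v\in\mathcal N_i$ and $u\in\mathcal U$, define rounding probabilities and a word count:
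$$\psi_{i,v}(u)=\frac{(2\rho^i-\|u-v\|)_+}{\sum_{v'\in\mathcal N_i}(2\rho^i-\|u-v'\|)_+},\qquad K_h=\prod_{i=0}^h|\mathcal N_i|.$$
For $\mathcal U=[0,1]^m$, we have $|\mathcal N_i|=\lceil\rho^{-i}\rceil^m$, so
$$m\lambda h^2/2\le\log K_h\le m\lambda h^2/2+Ch.\tag{2}$$
The upper bound in (2) holds for every $\mathcal U$.

> **Algorithm 2 (WAPS).** The inputs are $h$ and a full-information algorithm $\mathcal A$ that outputs finitely supported distributions on $\Theta$. Let $b=h+\lceil\rho^{-h}\rceil$. In each complete batch of $b$ steps:
>
> 1. Obtain $p$ from $\mathcal A$. Draw a controller from $p$, and draw $s$ uniformly from the first $b-h$ times of the batch.
> 2. At time $s+i$, for $0\le i\le h$, play an independent uniform element of $\mathcal N_i$. At all other times apply the drawn controller.
> 3. Send $\mathcal A$ the loss
> $$G(\theta)=K_h\,c_{s+h}\prod_{i=0}^h\psi_{i,u_{s+i}}\big(\pi_{s+i}(x_{s+i},\theta)\big).$$
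>
> Play arbitrarily in any remaining steps.

Unlike RAPS, this algorithm may play inputs that no candidate recommends.

### 4.2 Main Results for WAPS

We call a learner *locally informed* if it knows all cost functions in advance and, after step $t$, sees the germ of $g_t$ at $(x_t,u_t)$. The germ determines every derivative that exists at that point.

**Theorem 4.1.** Let $\mathcal U=[0,1]^m$.

**(a)** If $k\ge T\ge2$ and $Y=\log(T/\log k)\ge Y_0$, then
$$cY^{-1/2}e^{-\sqrt{2\lambda Y/m}}\le\mathcal R^{\rm hid}(T,k)\le CY^{1/2}e^{-\sqrt{2\lambda Y/m}}.$$

**(b)** If $n\ge3$, $T\ge T_0$ and $2\le k\le T$, then
$$\frac{c\,e^{-C\sqrt{\log k}}}{\log T}\Big(\frac kT\Big)^{1/3}\le\mathcal R^{\rm hid}(T,k)\le C\Big(\frac kT\Big)^{1/3}\log T.$$

Both lower bounds also hold for locally informed learners.

For a general class, view each $\theta$ as the function $P_\theta(x,\varphi,i)=\mathrm{ALG}(x,\varphi,\theta)^{(i)}$, the $i$th input coordinate. Its sequential fat-shattering dimension $\mathrm{fat}_\alpha$ [20] is the supremum of those $N$ for which there are queries $z_j(\xi_{<j})$ and thresholds $s_j(\xi_{<j})$ with the following property. For each $\xi\in\{\pm1\}^N$, some $\theta$ satisfies $\xi_j(P_\theta(z_j)-s_j)\ge\alpha/2$ for all $j\le N$. Finiteness at every scale characterizes supervised online learnability [21].

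**Theorem 4.2.** For any compact $\mathcal U\subseteq[0,1]^m$ and any class that is $L$-Lipschitz in $x$, the following are equivalent.

1. $\mathrm{fat}_\alpha<\infty$ for every $\alpha>0$.
2. With hidden dynamics and bandit feedback, some learner has $\mathbb ER(T)\le o(1)$ uniformly over admissible environments.
3. The same is true when both $g_t$ and $f_t$ are revealed after step $t$.

If $\mathrm{fat}_\alpha$ is at most polynomial in $1/\alpha$, WAPS has regret $e^{-\Omega(\sqrt{\log T})}$, with constants that also depend on the polynomial.

### 4.3 The Two Main Estimates

The same quantity $K_h$ governs the upper and the lower bound. We prove both estimates here and complete the theorems in Appendices B–D.

**Proposition 4.3.** Let $N=\lfloor T/b\rfloor\ge1$ and $B\ge0$. Suppose that $\mathcal A$ guarantees $\mathbb E\sum_{j\le N}(\langle p_j,G_j\rangle-G_j(\theta))\le B$ for every $\theta$. Then
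$$\mathbb ER(T)\le C(h+1)\rho^h+B/N+b/T.\tag{3}$$
In particular, if $k\ge2$ and $T\ge K_h\rho^{-3h}\log k$, then $\mathcal R^{\rm hid}(T,k)\le C(h+1)\rho^h$.

*Proof.* Condition on $s$ and on the history up to time $s$. Each input word has probability $1/K_h$. Thus $\mathbb EG(\theta)$ is the expected value of $c_{s+h}$ under the randomized controller that, at time $s+i$, plays $v$ with probability $\psi_{i,v}(\pi_{s+i}(x_{s+i},\theta))$.

That controller deviates from $\theta$ by at most $2\rho^i$ at time $s+i$. By Lemma 2.3,
$$|\mathbb EG(\theta)-F_{s+h}(\theta)|\le L^2\big(C_0\Delta\rho^h+2LC_0h\rho^{h-1}\big)+2L\rho^h\le C(h+1)\rho^h.\tag{4}$$
Also $0\le G\le K_h$ and $\mathbb EG(\theta)\le1$, so $\mathbb EG(\theta)^2\le K_h$.

Let $\bar F$ be the average of $F_t$ over the last $b-h$ times of the batch. It is the mean of $F_{s+h}$, and $|b\bar F-\sum_{t\in\text{batch}}F_t|\le h$.

The batch consists of $h+1$ probing steps and at most two uninterrupted runs of the drawn controller. By Lemma 2.3, the cost of each run exceeds its counterfactual cost by at most $L\Delta^2$. The expected regret of the batch against $\theta$ is therefore at most
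$$b\,\mathbb E\big(\langle p,\bar F\rangle-\bar F(\theta)\big)+3h+1+2L\Delta^2.$$
Summing over batches, applying (4) and charging one for each leftover step proves (3).

For a finite class, (1) gives $B=\sqrt{2NK_h\log k}$. We have $b\le C\rho^{-h}$ and $N\ge T/(2b)$, so the condition on $T$ makes $B/N$ and $b/T$ at most $C\rho^h$. If $T<b$, then $R(T)\le1<b/T$, and the same conclusion holds. ∎

**Proposition 4.4.** Let $2\le K\le K_h$, and suppose that
$$h+2\le T\le(h+1)\lfloor K/2\rfloor\lfloor\log k/\log K\rfloor.$$
Then $\mathcal R^{\rm hid}(T,k)\ge\rho^h/(8(h+1))$. This holds for locally informed learners, with $\mathcal X=[-\frac12,\frac12]$ and $f_t(x,u)=\frac12+x$.

*Proof.* *The system.* Let $x_0=0$. Use $q=\lfloor(T-1)/(h+1)\rfloor$ rounds, each with steps $i=0,\dots,h$, and set $g_t\equiv0$ afterwards.

The closed balls of radius $\rho^i/2$ around the points of $\mathcal N_i$ are disjoint. Put $\beta_{i,v}(u)=(\rho^i/2-\|u-v\|)_+$. Each round has its own sign tables $\xi_i:\mathcal N_i\to\{\pm1\}$. At step $i$, set $g(x,u)=0$ if $u$ lies in no ball. If $u$ lies in the ball around $v$, set
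$$g(x,u)=\begin{cases}\xi_0(v)\,\beta_{0,v}(u), & i=0,\\ \xi_i(v)\,\mathrm{clip}\big(\rho x,\beta_{i,v}(u)\big), & i\ge1,\end{cases}\tag{5}$$
where $\mathrm{clip}(y,\beta)$ projects $y$ onto $[-\beta,\beta]$.

This map is $\rho$-Lipschitz in $x$. It is $1$-Lipschitz in $u$, because each $\beta_{i,v}$ is, and because $\beta_{i,v}(u)+\beta_{i,v'}(u')\le\|u-u'\|$ when $u,u'$ lie in the balls around distinct points $v,v'$. So the system is admissible for open-loop controllers. The germ of $g$ at $(x,u)$ reveals at most the sign of the ball containing $u$.

Say that a round *spells* the word $(v_0,\dots,v_h)$ if its inputs lie in the corresponding balls. Every round ends with $|x|\le\rho^h/2$. Playing the centers ends it at $x=\frac12\rho^h\prod_i\xi_i(v_i)$.

*The class and the signs.* Fix a dictionary of $K$ words. Group the rounds into at most $\lfloor\log k/\log K\rfloor$ segments, each with at most $K/2$ rounds. With $\varphi_t=t$, include one open-loop controller for each assignment of dictionary words to segments. There are at most $k$ of these.

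For each segment, draw a secret word $v^*$ uniformly from the dictionary. In each of its rounds, independently draw uniform sign tables conditioned on $\prod_i\xi_i(v_i^*)=-1$.

*The regret.* Any collection of signs that omits one of the $h+1$ secret entries is uniform. Hence each sign that the learner reads is uniform given the past and $v^*$, unless it completes a round that spells $v^*$. This has two consequences.

First, the next state has conditional mean zero except at the end of such a round. Second, until it first spells $v^*$, the learner behaves as it would with unconditioned signs, which are independent of $v^*$.

In a segment of $N\le K/2$ rounds, the learner therefore spells $v^*$ at least once with probability at most $1/2$. Its expected sum of states is at least $-N\rho^h/4$. The controller that plays the secret words has expected sum $-N\rho^h/2$. The total expected regret is at least $q\rho^h/4$, and $T\le2q(h+1)$. ∎

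## 5 CONCLUSION AND FUTURE DIRECTIONS

Under contractive perturbation and bounded inputs, one trajectory suffices to compete with $e^{o(T)}$ controllers, or with any online learnable class. Knowledge of the past dynamics leaves the set of learnable classes unchanged, but for large classes it decides whether the rate is polynomial.

Several questions remain. We have not determined the hidden-dynamics rate for $n\le2$ and $k<T$, or removed the factor $k^{o(1)}$ for $n\ge3$. The system (5) is Lipschitz but not smooth, so uniformly smooth dynamics may permit better rates. It would also be useful to allow non-contractive candidates and to replace enumeration of the class by an optimization oracle.

## A PROOF OF THE LOWER BOUND IN THEOREM 3.1

Let $T\ge8$ and $w=\lfloor\log_2T\rfloor+1$. The following lemma adapts the argument of [8] to fractional actions.

**Lemma A.1.** Let $K\ge2$ and $1\le N\le T$. There is a random vector $Z\in[-\frac14,\frac14]^N$ with the following property.

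In round $r$, a player picks $a_r\in[0,1]^K$ with $\|a_r\|_1\le1$ and observes $Z_r+\gamma a_r(\chi)$, where $\chi\in\{1,\dots,K\}$ is uniform and independent of $Z$. Let $S=\sum_{r\ge2}\|a_r-a_{r-1}\|_1$, and let $\mathbb E_0$ refer to the same player observing $Z_r$ alone. Then $\mathbb E\sum_ra_r(\chi)\le7N/8$ under either of these conditions:

- **(i)** $0<\gamma\le\sqrt{K/N}/(40w)$.
- **(ii)** $N\ge w^2$, and some $\kappa\in(0,1]$ satisfies $0<\gamma\le(\kappa K/N)^{1/3}/(40w)$ and $\kappa\,\mathbb E_0S\le\gamma N$.

*Proof.* Let $r^-$ be $r$ with its lowest nonzero binary digit set to zero. Put $W_0=0$ and $W_r=W_{r^-}+\zeta_r$, where the $\zeta_r$ are independent centered Gaussians with standard deviation $1/(8w)$. Each $W_r$ is a sum of at most $w$ increments. Hence
$$\Pr\big(\max_r|W_r|>\tfrac14\big)\le2Te^{-2w}\le1/T.$$
Let $Z$ be $W$ conditioned on $\max_r|W_r|\le\frac14$.

First run the player, extended arbitrarily to all real observations, with noise $W$. This changes $\mathbb E_0S$ by at most $2$. Let $Q_0$ be the law of its transcript without the signal, and $Q_j$ the law given $\chi=j$. With $a_0=0$, the chain rule gives
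$$\sum_j\mathrm{KL}(Q_0\|Q_j)=32w^2\gamma^2\,\mathbb E_{Q_0}\sum_r\|a_r-a_{r^-}\|_2^2.$$

Each integer lies in at most $w$ of the intervals $(r^-,r]$, at most one of each length. Bounding $\|\cdot\|_2^2$ by $\|\cdot\|_1$, the last expectation is at most $\min\{2N,\,w(3+\mathbb E_0S)\}$. Under (i) or (ii), $\gamma^2$ times this minimum is at most $K/(256w^2)$. So the average divergence is at most $1/8$.

By Pinsker's inequality and concavity, the average total variation distance is at most $1/4$. Thus $\mathbb E\sum_ra_r(\chi)\le N/K+N/4\le3N/4$. Returning from $W$ to $Z$ adds at most $N/T\le N/8$. ∎

**The system.** Let $\mathcal X=\prod_{i=1}^n[0,\rho^{i-1}]$, $x_0=0$, $\varphi_t=t$ and
$$g(x,u)=(u^{(1)},\rho x^{(1)},\dots,\rho x^{(n-1)}).$$
This map is $\rho$-Lipschitz in $x$ and $1$-Lipschitz in $u$. The vector $y(x)=(\rho^{1-i}x^{(i)})_{i\le n}\in[0,1]^n$ lists the last $n$ values of $u^{(1)}$. All controllers below are open-loop.

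For $e\in\{n,d\}$, a grid provides $K$ points $z^1,\dots,z^K\in[0,1]^e$ at pairwise distance at least $2\delta$, where $\delta=K^{-1/e}/2$. Define $a(z)\in[0,1]^K$ by $a(z)(j)=(1-\|z-z^j\|/\delta)_+$. Then
$$\|a(z)\|_1\le1,\qquad\|a(z)-a(z')\|_1\le2\|z-z'\|/\delta.$$
We use the cost
$$\tfrac12-Z_r-\gamma\,a(z)(\chi),\qquad\gamma\le\rho^n\delta/4,\tag{6}$$
with $z=y(x)$ or $z=(y(x),u)$. It lies in $[0,\frac34]$ and is $\frac14$-Lipschitz in $(x,u)$.

**The second and third regimes.** Take $e=d$. Use $M$ segments, each with $N=\lfloor T/((n+1)M)\rfloor$ rounds of $n+1$ steps. Draw $(\chi,Z)$ independently for each segment. Charge (6) with $z=(y(x),u)$ at the last step of each round, and charge zero at all other steps.

The inputs within a round can steer $z$ to any point. Include one controller for each of the $K^M$ assignments of points $z^j$ to segments. Take $\gamma=\min\{\rho^n\delta/4,\sqrt{K/N}/(40w)\}$. By Lemma A.1(i), each segment contributes regret at least $\gamma N/8$. Hence, if $N\ge1$ and $K^M\le k$,
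$$\mathcal R^{\rm rev}(T,k)\ge\frac cw\min\big\{K^{-1/d},\sqrt{KM/T}\big\}.$$
In the second regime, choose $K=k$ and $M=1$. In the third, choose
$$M=\max\{1,\lfloor\log k/\log T\rfloor\},\qquad K=\lfloor(T/M)^{d/(d+2)}\rfloor.$$
Then $K^M\le k$ and $M\ge\log k/(2\log T)$. Also $T/M\ge\log T$, so $K\ge2$ and $N\ge1$ for large $T$. Both choices give the bound $c\Gamma/\log^2T$.

**The first regime.** Take $e=n$, $K=k$ and $N=\lfloor(T-1)/n\rfloor$. At time $rn$, for $1\le r\le N$, charge (6) with $z=y(x)$. At every time $t\ge n$, also charge $\frac14\rho^n|u^{(1)}-y^{(n)}(x)|$. There are no other costs. The total cost is admissible, and the learner can compute the second charge by itself.

Controller $j$ plays the $n$-periodic sequence that gives $y(x_{rn})=z^j$, and never pays the second charge. The learner's second charges sum to at least
$$\tfrac14\rho^n\sum_{r\ge2}\|y(x_{rn})-y(x_{(r-1)n})\|\ge\tfrac18\rho^n\delta S.$$
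Set $\gamma=\rho^n(\delta k/T)^{1/3}/(40w)$. Since $k/T\le k^{-2/n}=4\delta^2$, this meets the constraint in (6).

If $\delta\,\mathbb E_0S>\gamma N$, the environment without the $\gamma$ term gives total regret at least $\rho^n\gamma N/8$. Otherwise, Lemma A.1(ii) with $\kappa=\delta$ gives total regret at least $\gamma N/8$. In both cases $\mathcal R^{\rm rev}(T,k)\ge c\Gamma/\log T$. ∎

## B PROOF OF THEOREM 4.1(a)

Let $h_0=\sqrt{2Y/(m\lambda)}$, so that $\rho^{h_0}=e^{-\sqrt{2\lambda Y/m}}$.

For the upper bound, take $h=\lfloor h_0\rfloor-A$ with a large integer constant $A$. By (2),
$$\log K_h+3\lambda h\le m\lambda(h+A)^2/2\le Y.$$
So Proposition 4.3 applies.

For the lower bound, take $h=\lceil h_0\rceil+1$. By (2), $\log K_h\ge Y+m\lambda h_0$ and $\log\log K_h=O(\log h_0)$. For large $Y$, we thus have $K_h/(6\log K_h)\ge e^Y$ and $h+2\le T$.

If $k\ge K_h$, take $K=K_h$. Then
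$$\lfloor K/2\rfloor\lfloor\log k/\log K\rfloor\ge\frac{K\log k}{6\log K}\ge T.$$
If $k<K_h$, take $K=k$. Then $(h+1)\lfloor K/2\rfloor\ge k\ge T$. In both cases Proposition 4.4 applies, and its scalar system embeds in $\mathbb R^n$ for every $n\ge1$. ∎

## C PROOF OF THEOREM 4.1(b)

The upper bound is the BAPS rate of [1]. To obtain it under our assumptions, replace every partition in RAPS by the partition into singletons. The algorithm then uses no model. The proof of Proposition 3.3 holds with $V=3k/\varepsilon$, and we take $\varepsilon$ of order $(k/T)^{1/3}$.

For the lower bound, let $h$ be the least integer with $K_h\ge k$, so that $h=O(\sqrt{\log k})$. Fix a dictionary of $k$ words. Each controller repeats one word in all $N=\lfloor(T-1)/(h+1)\rfloor$ rounds. Let $a_r$ be the indicator vector of the dictionary word spelled in round $r$, or zero if there is none. Take $(\chi,Z)$ from Lemma A.1, and set $\gamma=(k/T)^{1/3}/(40w)$.

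The state has three coordinates. Each follows (5), with its own tables and the common input.

**Coordinate 1 carries the reward.** In round $r$, draw its tables as follows.

- With probability $\frac12+Z_r$, every table is constant. The $h+1$ constants are uniform subject to having product $-1$.
- With probability $\gamma$, the tables are uniform subject to the product along word $\chi$ being $-1$.
- Otherwise, the tables are uniform.

In all three cases, the signs read are uniform as long as at most $h$ have been read. If a full word is spelled, the product of its signs has conditional mean $-(\frac12+Z_r+\gamma a_r(\chi))$. The learner's view can therefore be simulated from the observations in Lemma A.1.

The magnitude of the final value is fixed before the last sign is read. So, given $(\chi,Z)$ and the learner's inputs, the expected final value is at least
$$-\tfrac12\rho^h\big(\tfrac12+Z_r+\gamma a_r(\chi)\big).$$
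Every candidate controller attains equality.

**Coordinates 2 and 3 penalize switches.** Coordinate 2 tests the pairs of rounds $(1,2),(3,4),\dots$. Coordinate 3 tests $(2,3),(4,5),\dots$ and is zero during round 1. Each test draws fresh uniform tables and uses them in both of its rounds. In the second round, step $0$ also uses the clipping formula in (5), so the coordinate is not reset.

The final value of a test is at most $A=\rho^{2h+1}/2$. Every candidate attains $A$, because each of its signs occurs twice.

If the first round spells no word, the final value is zero. Otherwise, consider the first step at which the second round departs from that word. This departure, and each later one, either zeroes the coordinate or reads a fresh sign. With conditional probability at least $2^{-h-1}$, either the coordinate is zeroed, or the first fresh sign differs from its first-round counterpart while all later fresh signs agree with theirs. The final value is then nonpositive.

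The number of tests whose two rounds do not spell the same word is at least $S/2$. The expected total shortfall from $A$ is therefore at least $2^{-h-2}A\,\mathbb ES$.

**The regret.** At the end of each round, charge $\frac12+\frac12(x^{(1)}-x^{(j)})$, where $j$ is the coordinate whose test has just ended. Omit $x^{(j)}$ after round 1, and charge zero at all other times. These costs are known in advance, and the environment is admissible. The total expected regret is at least
$$\tfrac14\rho^h\gamma\,\mathbb E\sum_r(1-a_r(\chi))+2^{-h-3}A\,\mathbb ES.$$
If $\mathbb E_0S>\gamma N$, use the environment with $\gamma$ replaced by zero and keep the second term. Otherwise, Lemma A.1(ii) with $\kappa=1$ bounds the first term below by $\rho^h\gamma N/32$. Either way the total regret is at least $e^{-C(h+1)}\gamma N$. Dividing by $T$ proves the claim. ∎

## D PROOF OF THEOREM 4.2

Statement 2 implies statement 3.

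**Statement 3 implies statement 1.** Suppose $\mathrm{fat}_\alpha=\infty$. Take a shattered tree of depth $T$ and a uniformly random path $\xi$, with queries $(\bar x_t,\varphi_t,i_t)$. Set
$$x_0=\bar x_0,\qquad g_t\equiv\bar x_{t+1},\qquad f_t(x,u)=\tfrac12-\xi_t(u^{(i_t)}-\tfrac12),$$
with $\bar x_T$ arbitrary. This environment is admissible. Every learner has expected cost $\frac12$ per step, since $\xi_t$ is independent of the past. The thresholds satisfy $\mathbb E\,\xi_ts_t=0$, so the best controller has expected average cost at most $\frac12-\frac\alpha2$. Hence the regret is at least $\alpha/2$ for every $T$.

**Statement 1 implies statement 2.** We construct $\mathcal A$. For a set $\mathcal G$ of uniformly bounded functions on $\Theta$ and a bounded $A:\Theta\to\mathbb R$, let
$$\Phi_j(A)=\sup\ \mathbb E_\xi\sup_\theta\Big[2\sum_{i=1}^j\xi_i\,G_i(\xi_{<i})(\theta)-A(\theta)\Big],$$
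where the first supremum is over $\mathcal G$-valued trees of depth $j$. The regret bound below is due to [21], and $\Phi_j$ is the relaxation of [22]. We include a proof that needs no topology on $\Theta$.

**Lemma D.1.** Some algorithm with finitely supported outputs has regret at most $\Phi_N(0)+1$ on every sequence of $N$ losses from $\mathcal G$.

*Proof.* Let $A$ be the cumulative loss so far, and suppose that $j$ rounds remain after the current one. Choose a tree and leaf labels $\theta(\xi)$ that attain $\Phi_j(A)$ within $1/N$. Output the law $p$ of $\theta(\xi)$. For every $G\in\mathcal G$, the same tree and labels show that
$$\Phi_j(A-2G)\ge\Phi_j(A)+2\langle p,G\rangle-1/N.$$
Joining two trees under the root $G$ gives $\Phi_j(A-2G)+\Phi_j(A+2G)\le2\Phi_{j+1}(A)$. Since $\Phi_j$ is convex,
$$\Phi_j(A+G)\le\tfrac12\Phi_j(A)+\tfrac12\Phi_j(A+2G)\le\Phi_{j+1}(A)-\langle p,G\rangle+\tfrac1{2N}.$$
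Telescope, and use $\Phi_0(A)=-\inf_\theta A(\theta)$. ∎

Let $\mathcal G$ be the set of losses that WAPS can send. The denominator of $\psi_{i,v}$ is at least $\rho^i$, so $\psi_{i,v}$ is $(1+|\mathcal N_i|)\rho^{-i}$-Lipschitz. Each loss is therefore a $[0,K_h]$-valued, $\Lambda$-Lipschitz function of $m(h+1)$ evaluations of $P_\theta$, where $\Lambda=2(h+1)K_h^2\rho^{-h}$. Extend each such function to $\mathbb R^{m(h+1)}$ with the same range and Lipschitz constant.

We use the following covering bound [20, Corollary 1]. For any query tree of depth $N$ and any $\alpha\in(0,1]$, there are at most $(2eN/\alpha)^{\mathrm{fat}_\alpha}$ real-valued trees such that, for each $\theta$ and each path, one of them is within $\alpha$ of $P_\theta$ along the whole path.

A $\mathcal G$-valued tree determines $m(h+1)$ query trees. Take the product of their covers and apply the Lipschitz functions. This yields a cover at scale $\Lambda\alpha$ by $[0,K_h]$-valued trees. The maximal inequality for finitely many martingales with bounded increments then gives
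$$\frac{\Phi_N(0)}N\le2\Lambda\alpha+2K_h\sqrt{\frac{2m(h+1)\,\mathrm{fat}_\alpha\log(2eN/\alpha)}N}.\tag{7}$$
Take $\alpha=\rho^h/\Lambda$, and apply (3) with $B=\Phi_N(0)+1$. For fixed $h$, the limit superior of the worst-case regret is at most $C(h+1)\rho^h$. Letting $h$ grow slowly with $T$ proves statement 2.

Finally, suppose that $\mathrm{fat}_\alpha$ is at most polynomial in $1/\alpha$. By (2), each of $K_h$, $\Lambda$, $b$ and $\mathrm{fat}_\alpha$ is at most $e^{C'h^2}$ for $h\ge1$, where $C'$ also depends on the polynomial. Take $h=\lfloor c'\sqrt{\log T}\rfloor$ with $c'>0$ small. For large $T$, the second term in (7), $1/N$ and $b/T$ are all at most $T^{-1/4}$. The remaining terms are $O((h+1)\rho^h)=e^{-\Omega(\sqrt{\log T})}$. ∎
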